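\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\G}{\mathbb G}
\newcommand{\load}{\operatorname{load}}
\newcommand{\Span}{\operatorname{Span}}

\begin{document}

\title{Identifiability of multi-tree GTR mixtures:\\ the threshold for large trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conflicting gene histories and heterotachy are modelled by mixtures in which each class of sites has its own tree and edge lengths. In applications the classes often share one unknown general time-reversible (GTR) rate matrix, with $\Gamma$-distributed rates and invariable sites. We determine how many classes such a mixture can have when the number $n$ of taxa is sufficiently large. For DNA, the trees and all continuous parameters of an $r$-class GTR+$\Gamma$+I mixture on arbitrary binary trees are generically identifiable if $r(2n-2)+4<4^n-3n^2$. The continuous parameters are not identifiable if this inequality is strictly reversed. The analogous result holds for any number of states from three up, with or without $\Gamma$ and I. A simpler argument gives an explicit range, which for DNA is $n\ge52$ and $r\le4^n/(8n)^9$.
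\end{abstract}

\section{Introduction}

A statistical model can be fitted consistently only if different parameter values give different distributions. For phylogenetic mixtures this is a real concern. Matsen and Steel \cite{MS} showed that a mixture on one tree can reproduce the distribution of another tree. Their example has more parameters than there are independent pattern frequencies, and Allman, Petrovi\'c, Rhodes and Sullivant \cite{APRS} suggested that more states or more taxa should remove the problem. They proved generic identifiability of the trees in 2-tree Jukes--Cantor and Kimura 2-parameter mixtures. They left open the models routinely used in data analysis, of which GTR+$\Gamma$+I is the main example.

Multi-tree GTR mixtures are now in use. The MAST model \cite{MAST} gives each class its own tree, and the GHOST model \cite{GHOST} gives each class its own edge lengths on a common tree. In their linked forms, all classes share one rate matrix.

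The theory has mostly concerned other models. For arbitrary topologies, the results of \cite{APRS} were extended to three Jukes--Cantor classes \cite{LS}, and to two classes under further group-based models \cite{HS}. Group-based mixtures of $r$ arbitrary trees have the expected dimension when $n\ge2r+5$ \cite{Banos}. Exponentially many classes are allowed in \cite{RS,KS}, for the general Markov and equivariant models, provided the trees share a tripartition. Mossel and Roch \cite{MR} treat typical mixtures of large trees, and \cite{YAR} treats profile mixtures on one tree. An upper bound on the number of identifiable classes for equivariant models is obtained in \cite{CFK} by counting parameters. Generic results for the general Markov model do not pass to GTR, which has measure zero in it. For GTR+$\Gamma$ and GTR+$\Gamma$+I, identifiability on a single tree is due to \cite{AAR} and \cite{CH}.

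\medskip

Here we consider linked GTR mixtures on $\kappa\ge3$ states, with or without continuous $\Gamma$ rates and invariable sites. The binary trees may be equal, close, or unrelated. We show that for all sufficiently large $n$ a parameter count decides generic identifiability, except possibly when the count is an equality. For GTR+$\Gamma$+I on DNA, the trees and all continuous parameters are generically identifiable when
$$r(2n-2)+4<4^n-3n^2,$$
and the continuous parameters are not when the left side is the larger. Such a count is not sufficient in general. The 2-class Jukes--Cantor mixture on one quartet passes the corresponding test, but the computations of \cite{APRS} indicate that it has six essentially different complex preimages.

Three difficulties arise. First, every class may lie on a different tree. The stationarity argument of \AA dlandsvik \cite{Ad}, developed by Nenashev \cite{Nen} and by Blomenhofer and Casarotti \cite{BC,BC2}, gives strong dimension results when a variety is repeated or a large group acts. We prove a version that needs neither. Second, such arguments stop short of the parameter count. We close the gap by degenerating a small fraction of the tangent spaces, in the spirit of the Horace method \cite{AH}, and applying Rado's theorem. Third, the usual passage from tangent hyperplanes to identifiability \cite{CC,MM} assumes that the classes have no parameters in common. We use a tangent hyperplane instead to reduce to a bounded number of classes.

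\medskip

Section \ref{sec:prelim} defines the model. Section \ref{sec:gtr} introduces eigenvector coordinates and computes derivatives at star trees. Section \ref{sec:dim} finds the dimension of every mixture model on sufficiently many taxa. Section \ref{sec:id} proves the main result, Theorem \ref{thm:main}, and the explicit Theorem \ref{thm:explicit}.

The number of taxa required by our proof of Theorem \ref{thm:main} is very large, so Theorem \ref{thm:explicit} is the one that applies at practical sizes. We do not treat class-specific rate matrices, the discretized $\Gamma$ distribution, or a molecular clock.

\section{Preliminaries}\label{sec:prelim}

Fix $\kappa\ge3$. Trees are unrooted and binary, with leaf set $[n]$ and positive edge lengths $t=(t_e)$. Let $Q$ be a reversible $\kappa\times\kappa$ rate matrix with positive off-diagonal entries and stationary distribution $\pi$. We fix the unit of time by requiring the non-zero eigenvalue of $Q$ nearest $0$ to be $-1$.

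Let $x_T(t)\in\mathbb R^{\kappa^n}$ be the leaf distribution of the stationary process with transition matrices $\exp(\rho t_eQ)$, averaged over the rate $\rho$. In a +$\Gamma$ model, $\rho$ has a $\Gamma$ distribution with mean $1$ and unknown variance $\sigma>0$, and we put $\gamma=1$. Otherwise $\rho=1$, and we put $\sigma=0$ and $\gamma=0$. An invariable site has distribution $x^0=x_T(0)$. Put $\iota=1$ in a +I model and $\iota=0$ otherwise.

The \emph{mixture on $T_1,\dots,T_r$} is
\begin{equation}\label{eq:mix}
\Psi=\iota w_0x^0+\sum_{i=1}^rw_ix_i,\qquad x_i=x_{T_i}(t_i),
\end{equation}
with positive weights summing to $1$. All classes share $Q$ and $\sigma$. This parameterization is analytic but not polynomial, so exceptional sets are described by their measure.

\begin{defn}
The mixture on $T_1,\dots,T_r$ is \emph{generically identifiable} if the following holds for Lebesgue almost all continuous parameters. Every mixture under the same model with at most $r$ classes, on any trees, that gives the same distribution has the same $r$, $Q$, $\sigma$, trees, edge lengths and weights, up to the order of the classes.
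\end{defn}

Throughout we write
\begin{gather*}
D=2n-2,\qquad q=\kappa-2+\gamma,\qquad P=rD+q+\iota,\\
N=\kappa^n-n(\kappa-1)-\binom n2(\kappa-1)(\kappa-2).
\end{gather*}
For GTR+$\Gamma$+I on DNA, $P=r(2n-2)+4$ and $N=4^n-3n^2$. `Large $n$' means larger than a constant depending only on $\kappa$. A \emph{general} point of an irreducible variety is one in a suitable dense Zariski open subset.

We use two classical results. Dirac's theorem \cite{Dirac} says that a graph on $m\ge3$ vertices with minimum degree at least $m/2$ has a Hamiltonian cycle. Rado's theorem, in its deficiency form \cite{Rado,Oxley}, says that for subspaces $O_1,\dots,O_m$ the largest dimension spanned by vectors $v_j\in O_j$ is
\begin{equation}\label{eq:rado}
\min_{J\subseteq[m]}\Bigl(\dim\sum_{j\in J}O_j+m-|J|\Bigr).
\end{equation}

\section{GTR Models in Eigenvector Coordinates}\label{sec:gtr}

\subsection{Frames}

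Almost every $Q$ has distinct eigenvalues $0=\lambda_0>\lambda_1=-1>\dots>\lambda_{\kappa-1}$. Write $\langle f\rangle=\sum_i\pi_if(i)$, and choose right eigenvectors $f_0=1,f_1,\dots,f_{\kappa-1}$ with $\langle f_kf_l\rangle=\delta_{kl}$. We call $\pi$ and the $f_k$, taken up to sign, the \emph{frame} of $Q$. A tensor $a$, indexed by site patterns $\chi$, has new coordinates
$$\hat a(g)=\sum_\chi a(\chi)\prod_{\ell=1}^nf_{g_\ell}(\chi_\ell),\qquad g\in\{0,\dots,\kappa-1\}^n.$$
Put $M_\sigma(u)=(1-\sigma u)^{-1/\sigma}$ and $M_0(u)=e^u$. Diagonalizing the transition matrices gives
\begin{equation}\label{eq:param}
\hat x_T(g)=\sum_h\Bigl(\prod_v\langle f_{h(e)}f_{h(e')}f_{h(e'')}\rangle\Bigr)M_\sigma\Bigl(\sum_e\lambda_{h(e)}t_e\Bigr).
\end{equation}
Here $h$ runs over the edge labellings that agree with $g$ on pendant edges, and $e,e',e''$ are the edges at the internal vertex $v$.

If $g$ has exactly one non-zero entry, then $\hat x_T(g)=0$. If it has exactly two, at leaves $a,b$ whose distance is $d(a,b)$, then
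\begin{equation}\label{eq:pair}
\hat x_T(g)=\delta_{g_ag_b}\,M_\sigma\bigl(\lambda_{g_a}d(a,b)\bigr).
\end{equation}
Let $\cA$ be the set of $g$ not forced to give zero by these two rules. Then $|\cA|=N$, and all mixtures with the given frame lie in the space $L$ of tensors with $\hat a$ supported on $\cA$.

As in \cite{AAR}, the frame can be read from two leaves. Their joint distribution has marginal $\pi$. Dividing its rows by $\pi$ gives a strictly increasing function of $Q$, which determines the eigenspaces of $Q$ and their order. So any mixture with the same distribution has the same frame. By Fubini's theorem we may fix the frame, avoiding a set of measure zero.

\begin{lemma}\label{lem:frame}
For almost every frame, all $f_k(i)$ are non-zero, the numbers $|f_1(i)|$ are distinct, and $\hat x^0(g)\ne0$ for all $g\in\cA$.
\end{lemma}

\begin{proof}
Frames correspond to orthogonal matrices $O_{ki}=\sqrt{\pi_i}f_k(i)$ with positive row $0$, up to the signs of the other rows. They form a connected analytic manifold, so it suffices to satisfy each condition once. This is clear for the first two conditions, and for $g\in\cA$ with at most two non-zero entries. If $g$ has $m\ge3$ non-zero entries, then
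$$\hat x^0(g)=\sum_iO_{0i}^{2-m}\prod_{\ell:g_\ell\ne0}O_{g_\ell i}.$$
This is unbounded as $O$ approaches an orthogonal matrix with $O_{01}=0$ and no other zero in that row or column.
\end{proof}

Fix such a frame from now on. The remaining shared parameters are the $q$ numbers $\omega=(\lambda_2,\dots,\lambda_{\kappa-1},\sigma)$, with $\sigma$ omitted if $\gamma=0$. We drop the condition that the weights sum to $1$, since their sum is the coordinate $\hat\Psi(0)$. Then $\Psi$ maps $P$ parameters to the $N$-dimensional space $L$. We let $\omega$ range over all $-1>\lambda_2>\dots>\lambda_{\kappa-1}$ and $\sigma>0$. Formula \eqref{eq:param} is analytic there, and also across $\sigma=0$ and $t_e=0$.

\subsection{Star Trees}

Choose $\lambda_1=-1,\lambda_2,\dots,\lambda_{\kappa-1}$ linearly independent over $\mathbb Q$, and so close to $-1$ that $Q$ has positive off-diagonal entries. A \emph{star point} has these eigenvalues, $\sigma=0$, internal edges of length $0$, and pendant edges of positive length.

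Let $\G$ be the complex torus that multiplies $\hat a(g)$ by $\prod_\ell s_{\ell,g_\ell}$, where $s_{\ell,0}=1$. It scales distinct coordinates by distinct characters. The pendant edges act by the element $s(t)\in\G$ with $s_{\ell,k}=\exp(\lambda_kt_\ell)$. By rational independence, \emph{the elements $s(t)$ are Zariski dense in $\G$}.

Write $\partial_e=\partial/\partial t_e$, and let $Z_T$ be the span of $x_T$ and the $\partial_ex_T$ at $t=0$. At a star point the corresponding span is $s(t)Z_T$. If $e$ induces the split $A|B$, then at $t=0$ the vector $\partial_ex_T$ has entry $\pi_iQ_{ij}$ at the pattern equal to $i$ on $A$ and $j$ on $B$, and has no other non-zero entries. Hence $\dim Z_T=D$.

A pattern \emph{has at most $k$ changes} on $T$ if it extends to an assignment of states to all vertices that changes on at most $k$ edges.

\begin{lemma}\label{lem:support}
Let $a\ne0$ be a tensor. If $a$ is supported on at most $m$ patterns, then $\hat a(g)\ne0$ for a fraction at least $m^{-\log_2\kappa}$ of all $g$. If it is supported on patterns with at most one change on a binary tree, the fraction is at least $\kappa^{-4}$.
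\end{lemma}

\begin{proof}
Suppose some pattern in the support differs from all the others on a set $R$ of leaves. Contracting the leaves outside $R$ with any eigenvectors leaves a non-zero tensor, because no $f_k(i)$ vanishes. So the fraction is at least $\kappa^{-|R|}$.

In the first case, repeatedly choose a leaf at which the remaining patterns disagree and keep those with the rarest state occurring there. This gives $|R|\le\log_2m$. In the second case, a non-constant pattern is singled out by at most four leaves, one in each direction from its edge. If all the patterns are constant, one leaf suffices.
\end{proof}

\begin{lemma}\label{lem:torus}
For complex spaces of tensors $Z,U$, there is a set $\Omega$ of $\dim U$ indices $g$ such that, for general $s\in\G$,
$$\dim(sZ\cap U)\le\dim\{z\in Z:\hat z\text{ is supported on }\Omega\}.$$
If $U\subseteq L$, then $\Omega\subseteq\cA$.
\end{lemma}

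\begin{proof}
The general value of the left side is a lower bound for $\dim(Z\cap sU)$ for all $s$. Along a one-parameter subgroup with distinct weights, $sU$ tends to a coordinate subspace, and the bound persists in the limit.
\end{proof}

Call two edges \emph{far} if at least four other edges lie between them. An edge fails to be far from at most $60$ others, of which at most $32$ are pendant. For a pendant edge, $32$ can be replaced by $16$.

\begin{lemma}\label{lem:far}
Suppose an assignment changes on exactly $k\le3$ edges, and these are pairwise far. Then any other assignment with the same pattern has more than $k$ changes.
\end{lemma}

\begin{proof}
Suppose the second assignment has at most $k$ changes. Consider a component of the set of vertices where the two differ. If it has $m$ vertices, it has $m+2$ boundary edges, and each is a change for one of the assignments. So $m\le4$. Among the edges touching the component, the first assignment therefore has at most one change, and the second has at least two. No edge touches two components, and the assignments agree on edges touching none. So the second has more changes, a contradiction.
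\end{proof}

Let $C_T$ be the space of tensors supported on patterns with at most three changes on $T$. Then $\dim C_T\le\kappa^4\binom{2n-3}3\le2\kappa^4n^3$.

\begin{lemma}\label{lem:star}
Let $n>17\max(3,\kappa-1)$, and consider $x=x_T$ at a star point.
\begin{enumerate}
\item[(a)] The $D+q$ vectors $x$, $\partial_ex$, $\partial_\omega x$ are independent. Call their span $Z^+$.
\item[(b)] For every non-zero complex direction $v$ in the variables $(t,\omega)$, the vectors $\partial_e\partial_vx$ span more than $q$ dimensions modulo $Z^+$.
\item[(c)] All the vectors in (a) and (b) lie in $s(t)C_T$.
\item[(d)] For large $n$, some linear functional $b$ vanishes on $x$ and all $\partial_ex$, and makes the matrix $\bigl(b(\partial_e\partial_{e'}x)\bigr)$ non-singular.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply $s(t)^{-1}$ to all the vectors, so that each edge carries the identity matrix. Then $\partial_e$ inserts $Q$ on $e$. A direction $v$ with no $\sigma$-component gives the sum over $e$ of the insertions of $R_e=v_eQ+t_e\dot Q$ on $e$, where $\dot Q$ is the variation of $Q$. Since $M_\sigma(u)=e^u(1+\sigma u^2/2+\cdots)$, at $\sigma=0$ we have, for all $t$,
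$$\partial_\sigma x=\tfrac12\sum_{e,e'}t_et_{e'}\,\partial_e\partial_{e'}x.$$
A term with insertions on $k$ edges involves only assignments that change on those edges. This proves (c). The bound on $n$ gives a set $F$ of at least $\max(4,q+1)$ pairwise far pendant edges.

For (a), Lemma \ref{lem:far} shows that $\partial_\sigma x$ is non-zero at a pattern with changes on two edges of $F$, where the other vectors vanish. Now let $v\ne0$ have no $\sigma$-component. As $\lambda_1$ is fixed, $\dot Q$ is not a non-zero multiple of $Q$, so some $R_e\ne0$. Its rows sum to zero, so it has a non-zero off-diagonal entry. Thus $\partial_vx$ is non-zero at a non-constant pattern, where $x$ vanishes.

For (b), first keep this $v$ and $e$. At least $q+2$ pendant edges $\ell$ are far from $e$. For each, take a pattern with the change just found on $e$ and one change on $\ell$. By Lemma \ref{lem:far}, among the vectors $\partial_{\ell'}\partial_vx$ with $\ell'$ far from $e$, exactly the one with $\ell'=\ell$ is non-zero there. Of the vectors in (a), only $\partial_\sigma x$ can be non-zero at these patterns. This gives at least $q+1$ dimensions.

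If $v$ has a non-zero $\sigma$-component, consider $\sum_{\ell\in F}\alpha_\ell t_\ell\,\partial_\ell\partial_vx$. Its entry at a pattern with changes on three edges $a,b,c\in F$ is a non-zero multiple of $\alpha_a+\alpha_b+\alpha_c$. All of $Z^+$ vanishes there. As $|F|\ge4$, the combination lies in $Z^+$ only if $\alpha=0$.

For (d), Dirac's theorem arranges the $2n-3$ edges in a cycle with consecutive edges far. For each consecutive pair choose a pattern changing on that pair. By Lemma \ref{lem:far}, a suitable combination $b$ of these coordinates gives the adjacency matrix of an odd cycle, which has determinant $2$.
\end{proof}

Put
$$R_n=\frac{\kappa^n}{(2\kappa^4n^3)^{1+\log_2\kappa}}.$$

\begin{lemma}\label{lem:direct}
If $r\le R_n$, there are star points for which the sum $\Span(x^0)+\sum_{i=1}^rs(t_i)C_{T_i}$ is direct.
\end{lemma}

\begin{proof}
Let $m=2\kappa^4n^3$. By Lemma \ref{lem:support}, a non-zero element of $C_{T_i}$ has at least $\kappa^nm^{-\log_2\kappa}\ge rm$ non-zero eigenvector coordinates. The preceding summands span fewer than $rm$ dimensions. By Lemma \ref{lem:torus}, a general translate of $C_{T_i}$ meets their sum in zero. Now use the density of the $s(t)$.
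\end{proof}

\section{Dimensions of Mixture Models}\label{sec:dim}

This section shows that mixtures on large trees always have the expected dimension.

\begin{thm}\label{thm:dim}
For large $n$, any $r$ and any trees $T_1,\dots,T_r$, the map $\Psi$ has rank $\min(P,N)$ almost everywhere.
\end{thm}

The proof has three parts. We give a criterion for subspaces from unrelated families to be independent, when some room is left over. We verify it for the spaces $sZ_T$. We then remove the need for extra room. Vector spaces in this section are complex.

\subsection{Subspaces from Unrelated Families}

In this subsection $L$ may be any vector space of dimension $N$. A \emph{family} is an irreducible subvariety $\cZ$ of a Grassmannian of $L$. Define
$$\delta(\cZ,U)=\min_{Z\in\cZ}\dim(Z\cap U),\qquad \load(\cZ)=\max_{0\ne U\subsetneq L}\frac{\delta(\cZ,U)}{\dim U}.$$

\begin{thm}\label{thm:families}
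Let $\cZ_1,\dots,\cZ_r$ be families of subspaces of dimensions $d_i$, with $1\le d_i\le d$ and $\load(\cZ_i)\le d/N$. Let $Y$ be a subspace of dimension at most $d$. Suppose that, for some $E>5d^3N^{2/3}$,
$$\sum_id_i\le N-E,\qquad\sum_i\load(\cZ_i)\le1-E/N.$$
Then $Y+Z_1+\dots+Z_r$ is a direct sum for general $Z_i\in\cZ_i$.
\end{thm}

\begin{proof}
For a subspace $W$, let $\cZ[W]$ be the span of those intersections $Z\cap W$, $Z\in\cZ$, that have the minimal dimension. By continuity, any dense open set of such $Z$ gives the same span. Hence $\delta(\cZ,\cZ[W])=\delta(\cZ,W)$, and
\begin{equation}\label{eq:stat}
W\subseteq W',\quad\delta(\cZ,W)=\delta(\cZ,W')\quad\Longrightarrow\quad\cZ[W]=\cZ[W'].
\end{equation}

Given a list of the families, with repetitions allowed, let $W$ be the sum of $Y$ and a general member of each entry. Put $\delta_i=\delta(\cZ_i,W)$ for $i\in[r]$. These numbers depend only on the list, and do not decrease when it is lengthened. Say that $j$ \emph{influences} $i$ if appending a copy of $\cZ_j$ increases $\delta_i$.

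Suppose the theorem fails. For the list $\cZ_1,\dots,\cZ_r$ we may then assume $\delta_1>0$. As long as some $j$ influences the index $1$, or influences at least $N^{1/3}$ indices, append a copy of $\cZ_j$. Since $\delta_i\le d$ and $r\le N$, this stops after at most $2dN^{2/3}$ steps. We work with the final list. For it,
$$\dim W\le d+N-E+2d^2N^{2/3}<N.$$

Call $i$ \emph{light} if at most $N^{2/3}$ indices influence it. The index $1$ is light. Each $j$ influences fewer than $N^{1/3}$ indices, so at most $N^{2/3}$ indices are not light. Choose a light $i$ for which $U=\cZ_i[W]$ has the largest dimension $u$. Then
\begin{equation}\label{eq:light}
\delta_j\le\load(\cZ_j)\,u\qquad\text{for every light }j.
\end{equation}
Taking $j=1$ gives $u\ge N/d$.

Suppose $j$ does not influence $i$. Let $W^{(j)}$ be the sum obtained from $W$ by replacing the original member $Z_j$ by a new general member $Z_j'$. Applying \eqref{eq:stat} twice gives
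$$U=\cZ_i[W+Z_j']=\cZ_i[W^{(j)}]\subseteq W^{(j)}.$$
Write a vector of $U$ as a sum of vectors from the summands of $W$. Its term in $Z_j$ then lies in $Z_j\cap W^{(j)}$, which has dimension $\delta_j$.

Use this for all light $j$ that do not influence $i$. The other summands, including $Y$ and the appended copies, have total dimension at most $5d^2N^{2/3}$. By \eqref{eq:light},
$$u\le(1-E/N)u+5d^2N^{2/3}.$$
Since $u\ge N/d$, this contradicts the bound on $E$.
\end{proof}

\subsection{The Load of a Tree}

Let $\cZ_T$ be the closure of the orbit $\G Z_T$. By Lemma \ref{lem:frame}, the vectors $sx^0$ span $L$. So a general member of $\cZ_T$ is not contained in a given proper subspace.

\begin{prop}\label{prop:load}
For large $n$ and every $T$, $\load(\cZ_T)\le(D-\frac12)/N$.
\end{prop}

The proof uses the following lemma, which we prove afterwards.

\begin{lemma}\label{lem:zeros}
For large $n$, if $Z'\subseteq Z_T$ has dimension at least $\kappa^{-4}n$, then fewer than a third of all $g$ satisfy $\hat z(g)=0$ for every $z\in Z'$.
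\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:load}]
Let $\Omega\subsetneq\cA$ have size $\theta N$, and let $j$ be the dimension of the space of $z\in Z_T$ with $\hat z$ supported on $\Omega$. By Lemma \ref{lem:torus} it suffices to show $j\le(D-\frac12)\theta$.

If $\theta\ge1-1/(2D)$, this follows from $j\le D-1$.

Suppose $2/3\le\theta<1-1/(2D)$. The space $Z_T$ contains the $n$ functions $\lambda_{g_\ell}\hat x^0(g)$, and $\hat x^0$ has no zero on $\cA$. A subspace of $\mathbb C^n$ of dimension $k$ contains at most $\kappa^k$ of the points $(\lambda_{g_1},\dots,\lambda_{g_n})$. So the restrictions of these functions to $\cA\setminus\Omega$ have rank at least $\log_\kappa(N/2D)$. Hence $j\le n+O(\log n)$, which suffices.

Finally, suppose $\theta<2/3$ and $j>0$. Lemma \ref{lem:zeros} gives $j<\kappa^{-4}n$, and Lemma \ref{lem:support} gives $\theta\ge\kappa^{-4}$. So $j<n\theta$.
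\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zeros}]
Root $T$ at leaf $n$, and let $I_e$ be the set of leaves below $e$. Renumber the other leaves so that each $I_e$ is an interval and the larger child of every vertex comes first. A leaf then lies below the second child of at most $h=\lfloor\log_2n\rfloor$ vertices. In particular, at most $h+1$ edges have the same value of $\max I_e$.

Say that $e$ \emph{straddles} $p$ if the leaf $p+1$ lies below the second child of the lower end of $e$. At most $h$ edges straddle $p$. Among the other edges with $\max I_e>p$, the sets $I_e\setminus[p]$ are distinct. Indeed, if two nested intervals give the same non-empty set, the edge of the larger one straddles $p$.

Let $Z'_p$ consist of the vectors of $Z'$ that involve only $x^0$ and the $\partial_ex_T$ with $\max I_e\le p$. Its dimension grows by at most $h+1$ when $p$ grows by one. Fix $K$ with $(1-\kappa^{-4})^K<1/4$. For large $n$ we can choose $0=p_0<p_1<\dots<p_K$ with
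$$h<\dim Z'_{p_k}-\dim Z'_{p_{k-1}}\le2h+1.$$
Then $n-p_K$ is at least a positive constant times $n/\log n$. Choose $z_k\in Z'_{p_k}\setminus Z'_{p_{k-1}}$ involving no edge that straddles $p_{k-1}$.

Let $g$ be uniformly random, and reveal its entries in order. Contract $z_k$ with the eigenvectors chosen at the leaves in $[p_{k-1}]$. The result is non-zero, since the relevant edges induce distinct splits of the remaining leaves. It is supported on patterns with at most one change on the induced tree. Contracting further, up to leaf $p_k$, leaves a tensor $\psi_k$ supported on constant patterns. By Lemma \ref{lem:support}, $\psi_k\ne0$ with conditional probability at least $\kappa^{-4}$. So all the $\psi_k$ vanish with probability less than $1/4$.

Suppose $\psi_k\ne0$. Condition also on the set of leaves beyond $p_k$ where $g_\ell\in\{0,1\}$, and on all entries outside that set. With probability $1-o(1)$ the set has at least $(n-p_K)/\kappa$ elements. Now
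$$\hat z_k(g)=\sum_i\alpha_if_1(i)^\nu,$$
where $\alpha\ne0$ is fixed and $\nu$, the number of ones in the set, is binomial. The $|f_1(i)|$ are distinct and non-zero, so this sum vanishes for at most $\kappa-1$ values of $\nu$ of each parity. It therefore vanishes with probability $o(1)$, uniformly in $\alpha$. All the $\hat z_k(g)$ vanish with probability at most $1/4+o(1)$.
\end{proof}

\subsection{Filling the Last Dimensions}

The family $\cZ_T$ contains a pencil of spaces in which only one vector moves. This is where we need a third eigenvalue. Let $\xi$ be the operator that multiplies $\hat a(g)$ by $\lambda_{g_1}$. Lengthening the pendant edge of leaf $1$ by $u$ acts as $e^{u\xi}$.

\begin{lemma}\label{lem:pencil}
There are subspaces $B_T\subset O_T\subset L$, of dimensions $D-1$ and $D+1$, such that every space strictly between them belongs to $\cZ_T$. Both are invariant under $\xi$, which has distinct eigenvalues on $O_T/B_T$. Their $\G$-orbits have load at most $(D+1)\kappa^5/N$.
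\end{lemma}

\begin{proof}
Let $z^{(k)}$ be the part of $z$ with $g_1=k$. Put
$$B_T=\{z^{(1)}:z\in Z_T\},\qquad O_T=B_T+\Span\bigl((x^0)^{(0)},(x^0)^{(2)}\bigr).$$
We claim that the kernel of $z\mapsto z^{(1)}$ on $Z_T$ is spanned by $(\xi-\lambda_1)x^0$.

Contract leaf $1$ with $f_1$. The two edges adjacent to its pendant edge induce the same split of the other leaves, and all further edges induce different splits. So a vector in the kernel involves none of the further edges. If $\alpha,\alpha'$ are its coefficients on the two adjacent edges, then $\alpha f_1(i)+\alpha'f_1(j)=0$ for all $i\ne j$. As $f_1(i)^2\ne f_1(j)^2$, both are zero. Only $x^0$ and $\xi x^0$ remain, and the claim follows. This gives the dimensions.

Scale the parts with $g_1=0,1,2$ by $\varepsilon a,1,\varepsilon a'$, where $aa'\ne0$, and the other parts by $\varepsilon^2$. Up to a scalar this is an element of $\G$. As $\varepsilon\to0$, it takes $Z_T$ to
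$$B_T+\Span\bigl(a(\lambda_0-\lambda_1)(x^0)^{(0)}+a'(\lambda_2-\lambda_1)(x^0)^{(2)}\bigr).$$
Since $\cZ_T$ is closed, it contains the whole pencil. The eigenvalues of $\xi$ on $O_T/B_T$ are $\lambda_0$ and $\lambda_2$.

Each part of a vector in $O_T$ is a tensor on $n-1$ leaves supported on patterns with at most one change. So a non-zero vector has at least $\kappa^{n-5}$ non-zero coordinates, by Lemma \ref{lem:support}. Lemma \ref{lem:torus} gives the bound on loads.
\end{proof}

The second statement of the next proposition is needed in Section \ref{sec:id}.

\begin{prop}\label{prop:exact}
Let $n$ be large. Let $Y_0\subseteq Y\subseteq L$ with $\dim Y\le n^3$, let $T_1,\dots,T_r$ be any trees, and put $c=N-\dim Y_0-rD$.
\begin{enumerate}
\item[(a)] For general $Z_i\in\cZ_{T_i}$, the space $Y_0+\sum Z_i$ has codimension $\max(c,0)$.
\item[(b)] Suppose $c>0$. Consider the manifold of pairs $(u,b)$, where $u\in\mathbb C^r$ is small and $b\in L^*$ vanishes on $Y_0+\sum e^{u_i\xi}Z_i$. For general $Z_i$ and $b$, the map $(u,b)\mapsto b|_Y\in(Y/Y_0)^*$ is a submersion at $(0,b)$.
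\end{enumerate}
\end{prop}

\begin{proof}
If $c\le0$, delete trees until $-D<c\le0$. If $c>0$, add trees until $0<c\le D$. The conclusions for the new list imply those for the old one. Both are Zariski open conditions, the second on the irreducible vector bundle of pairs $((Z_i),b)$ for which the sum is direct. So it suffices to find one example.

Put $E=N^{3/4}$ and $m=\lceil N^{4/5}\rceil$. Since $N$ grows exponentially with $n$, we have $n^3E=o(m)$ and $n^3m=o(N)$. Take general $s_i\in\G$. Put $B_j=s_jB_{T_j}$ and $O_j=s_jO_{T_j}$ for $j\le m$, and $Z_i=s_iZ_{T_i}$ for $i>m$.

Consider a selection of these spaces, at most one for each index, of total dimension at most $N-E$. By Proposition \ref{prop:load} and Lemma \ref{lem:pencil}, its total load is at most
$$1-\frac1{2D}+\frac{m(D+1)\kappa^5}N\le1-\frac EN.$$
Theorem \ref{thm:families}, with $d=n^3$, shows that \emph{every such selection forms a direct sum with $Y$}. In particular,
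$$W_0=Y_0+\sum_{j\le m}B_j+\sum_{i>m}Z_i$$
has codimension $m+c$, and $W_0\cap Y=Y_0$.

For non-empty $J\subseteq[m]$, let $\varrho(J)$ be the dimension of $\sum_{j\in J}O_j$ modulo $W_0$. If $|J|\le0.4m$, replacing $B_j$ by $O_j$ for $j\in J$ still gives a direct sum, so $\varrho(J)=2|J|$. By monotonicity, $\varrho(J)>|J|$ whenever $|J|\le0.7m$.

If $|J|>0.7m$, the same replacement gives total dimension at least $N+0.4m-D$. Remove spaces $Z_i$ until the total is first at most $N-E$. More than $E+D$ spaces are removed, and what remains is a direct sum of codimension less than $E+D$. Put the spaces back one at a time. Each is general, so each raises the dimension until $L$ is filled. Thus $\varrho(J)=m+c$. In all cases
$$\varrho(J)\ge|J|+\min(1,c).$$

By \eqref{eq:rado}, general vectors $v_j\in O_j$ span $m+\min(0,c)$ dimensions modulo $W_0$. The spaces $Z_j=B_j+\Span(v_j)$ lie in $\cZ_{T_j}$. This proves (a).

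Now let $c>0$. Let $\mathcal I$ be the variety of pairs $(v,b)$, where $v\in\prod_j\mathbb P(O_j/B_j)$ is independent modulo $W_0$, and $b$ vanishes on $W_0$ and all $v_j$. It is irreducible of dimension $m+c$.

Apply \eqref{eq:rado} with one $O_j$ listed twice. Since $\varrho(J)\ge|J|+1$, there is still an independent choice of vectors. Hence at a general point of $\mathcal I$ the functional $b$ vanishes on no $O_j$, and so determines $v$. The projection from $\mathcal I$ to the annihilator $W_0^\perp$, which also has dimension $m+c$, is therefore dominant. So it is a submersion at a general point.

Restriction from $W_0^\perp$ to $(Y/Y_0)^*$ is onto. Finally, $e^{u_j\xi}$ fixes $B_j$ and moves a general $v_j$ along its pencil with non-zero speed. So $u_1,\dots,u_m$ are local coordinates for $v$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
When the weights are non-zero, the image of $d\Psi$ is
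\begin{equation}\label{eq:W}
W=\Span\Bigl(\iota x^0;\ \ x_i,\ \partial_ex_i\ \ (i\in[r]);\ \ \sum_iw_i\partial_\omega x_i\Bigr).
\end{equation}
The listed vectors are analytic in all the parameters, so it suffices to attain the rank at one point, where we may allow zero weights. Take star points, with $w_1=1$ and $w_i=0$ for $i>1$. Then $W=Y_0+\sum_{i>1}s(t_i)Z_{T_i}$, where $Y_0=\Span(\iota x^0)+Z_1^+$. By Lemmas \ref{lem:star} and \ref{lem:direct} we can arrange $\dim Y_0=\iota+D+q$. Apply Proposition \ref{prop:exact}(a) and the density of the $s(t)$.
\end{proof}

\section{Identifiability of Trees and Continuous Parameters}\label{sec:id}

We now prove the main result. Both theorems below hold for each of GTR, GTR+$\Gamma$, GTR+I and GTR+$\Gamma$+I on $\kappa\ge3$ states, with $Q$ and $\sigma$ shared by the classes.

\begin{thm}\label{thm:main}
There is $n_0=n_0(\kappa)$ such that the following holds for all $n\ge n_0$, all $r$, and all binary trees $T_1,\dots,T_r$ on $[n]$.
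\begin{enumerate}
\item[(a)] If $P<N$, the mixture is generically identifiable.
\item[(b)] If $P>N$, almost every choice of continuous parameters gives the same distribution as infinitely many others.
\item[(c)] If $P\ge N+D$, then for every binary tree $T$ there is a non-empty open set of parameters whose distributions also arise on $T_1,\dots,T_{r-1},T$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:explicit}
If $n>17\max(3,\kappa-1)$ and $r\le R_n$, the mixture on any $r$ binary trees is generically identifiable.
\end{thm}

For DNA, $R_n=4^n/(8n)^9$, so $52$ taxa suffice for fifty million classes. We prove Theorem \ref{thm:explicit} first, in a form that allows negative weights. We then reduce Theorem \ref{thm:main}(a) to it.

\subsection{Local Coincidences}

Work in the real space $V=L/\Span(\iota x^0)$. Once the other parameters are known, $w_0$ is determined. Let $\Theta$ be the space of $\theta=(\omega,(w_i,t_i)_{i\in[r]})$, now with arbitrary non-zero real weights. Assume that $\Psi:\Theta\to V$ is an immersion almost everywhere. Let $\Psi':\Theta'\to V$ be a mixture with at most $r$ classes, and denote its class distributions by $y_j$.

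\begin{lemma}\label{lem:coincide}
For almost every $\theta$, if $\Psi'(\theta')=\Psi(\theta)$, then $\Psi'$ has $r$ classes, and there is an analytic diffeomorphism $h$ between neighbourhoods of $\theta$ and $\theta'$ with $h(\theta)=\theta'$ and $\Psi'\circ h=\Psi$.
\end{lemma}

\begin{proof}
Let $k=\dim\Theta\ge\dim\Theta'$. The points where $\Psi'$ has rank less than $k$ have an image of zero $k$-dimensional Hausdorff measure. Almost no $\theta$ maps into it.

Cover the rank $k$ loci of both maps by countably many open sets on which they are embeddings. For each pair of these, the set of $\theta$ in the first whose image lies in the image of the second is locally defined by analytic equations. Its non-interior points form a null set. At an interior point take $h=(\Psi')^{-1}\circ\Psi$.
\end{proof}

There are finitely many choices of trees for $\Psi'$. So identifiability follows if every such $h$ merely reorders the classes. By analyticity it is enough to check this on a non-empty open subset, and we shrink domains freely.

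\begin{lemma}\label{lem:count}
Suppose $\sum_{i\in S}c_ix_i=\sum_{j\in S'}c'_jy_j$ identically, where $\theta'=h(\theta)$. Suppose the coefficients are nowhere zero and analytic in $\theta$ and possibly further variables. Then $|S|(D-1)\le|S'|D+q$, and likewise with $S$ and $S'$ exchanged.
\end{lemma}

\begin{proof}
The derivatives of the left side in the edge lengths of the classes in $S$ are independent modulo the $x_i$. The right side factors through $|S'|D+q$ parameters. The situation is symmetric, because $h$ is a diffeomorphism.
\end{proof}

\begin{lemma}\label{lem:span}
Let $D-1>2q+1$. If every $y_j$ lies in $\Span(x_1,\dots,x_r)$ throughout the domain of $h$, then $h$ reorders the classes.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:count}, $y_j=cx_i$ in $V$ for a single $i$. Comparing total masses gives $y_j=cx_i+(1-c)x^0$ in $L$. By \eqref{eq:pair},
\begin{equation}\label{eq:curve}
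1-M_{\sigma'}\bigl(\lambda_k'd'(a,b)\bigr)=c\,\bigl(1-M_\sigma(\lambda_kd(a,b))\bigr)
\end{equation}
for all $k\ge1$ and all leaves $a\ne b$. In particular $c>0$. After shrinking, the level sets of $(\omega,\omega',c)$ are manifolds of codimension at most $2q+1<D-1$. So some distance $d(a,b)$ in $T_i$ varies on each of them.

Fix $k\ge2$ and put $\mu=-\lambda_k>1$. If $z=1-M_\sigma(-d)$, then $1-M_\sigma(-\mu d)=\Phi(z)$, where
$$\Phi(z)=1-\bigl[1+\mu\bigl((1-z)^{-\sigma}-1\bigr)\bigr]^{-1/\sigma},$$
or $\Phi(z)=1-(1-z)^\mu$ if $\sigma=0$. This function is analytic on $(0,1)$, satisfies $\Phi(z)>z$ there, and tends to $1$ as $z\to1$. Let $\widetilde\Phi$ be the corresponding function for $\omega'$.

Equation \eqref{eq:curve} gives $\widetilde\Phi(cz)=c\,\Phi(z)$ on an interval, and hence for $0<z<\min(1,1/c)$. If $c\ne1$, the right endpoint gives a fixed point of $\Phi$ or $\widetilde\Phi$ in $(0,1)$. So $c=1$ and $\widetilde\Phi=\Phi$. The slope of $\Phi$ at $0$ is $\mu$, and if $\sigma>0$ its slope at $1$ is $\mu^{-1/\sigma}$. Hence $\omega'=\omega$.

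Now \eqref{eq:curve} gives $d'=d$, so the two classes have the same tree and edge lengths. Since the $y_j$ are independent, the matching of classes is a bijection and the weights agree.
\end{proof}

\subsection{An Explicit Range}

For an immersion $\Psi$ with tangent space $W$, the \emph{second fundamental form} is the bilinear map $\mathrm{II}:W\times W\to V/W$ given by the second derivatives. It does not depend on the parameterization, so it is the same for $\Psi$ and $\Psi'$.

\begin{proof}[Proof of Theorem \ref{thm:explicit}, for non-zero real weights]
Consider two conditions on $\omega$ and the $t_i$.
\begin{enumerate}
\item[(i)] The vector $x^0$ and all the vectors $x_i$, $\partial_ex_i$, $\partial_\omega x_i$ are independent.
\item[(ii)] For each $i$ and each non-zero complex direction $v$ in $(t_i,\omega)$, the vectors $\partial_e\partial_vx_i$ span more than $q$ dimensions modulo those in (i).
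\end{enumerate}
Since $v$ ranges over a projective space, these together form a Zariski open condition on the vectors and their derivatives. They hold at suitable star points, by Lemmas \ref{lem:star} and \ref{lem:direct}. So they hold almost everywhere. By (i), $\Psi$ is an immersion there.

Let $h$ be as in Lemma \ref{lem:coincide}. The vector $y_j=\partial\Psi'/\partial w_j'$ is tangent, and so are its derivatives in all primed variables other than $\omega'$. Thus $\mathrm{II}(y_j,\cdot)$ has rank at most $q$.

Write $y_j=d\Psi(v)$, and let $v_i$ be the part of $v$ in the variables $(t_i,\omega)$. For each edge $e$ of $T_i$,
$$\mathrm{II}(y_j,\partial_ex_i)=\partial_e\partial_{v_i}x_i\pmod W.$$
By (ii), $v_i=0$ for every $i$. So $v$ changes only weights, and $y_j\in\Span(x_1,\dots,x_r)$. Apply Lemma \ref{lem:span}.
\end{proof}

\subsection{Up to the Threshold and Beyond}

Near the threshold $V/W$ may have dimension one, so the rank argument above is unavailable. We work with a single functional $b$ vanishing on $W$. Put
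$$H_i=\bigl(b(\partial_e\partial_{e'}x_i)\bigr),\qquad\beta_i=b(\partial_\omega x_i)\in\mathbb R^q.$$

\begin{lemma}\label{lem:conormal}
Let $n$ be large, $r\ge q+2$ and $P<N$. Let $S\subset[r]$ have $q+1$ elements. For almost every pair $(\theta,b)$ with $b$ vanishing on $W$, the matrices $H_i$, $i\in S$, are non-singular, and
$$(\theta,b)\longmapsto\bigl(\omega,(t_i)_{i\in S},(\beta_i)_{i\in S}\bigr)$$
is a submersion.
\end{lemma}

\begin{proof}
Parameterize $b$ as the orthogonal projection of a free vector onto $W^\perp$, multiplied by the Gram determinant of the $P$ vectors in \eqref{eq:W}. Both conclusions then express the non-vanishing of analytic functions on a connected domain, in which zero weights are allowed. It suffices to find one point where they hold and the Gram determinant is non-zero.

Assume $1\notin S$, and take $w_1=1$ and all other weights zero. Give the $q+2$ classes in $S\cup\{1\}$ star points as in Lemma \ref{lem:direct}. Let
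$$Y_0=\Span(\iota x^0)+Z_1^+ +\sum_{i\in S}s(t_i)Z_{T_i},$$
and obtain $Y$ by adjoining the $\partial_\omega x_i$ and $\partial_e\partial_{e'}x_i$ for $i\in S$. By Lemma \ref{lem:star}, the linear map $b\mapsto(\beta_i)_{i\in S}$ on $(Y/Y_0)^*$ is onto, and a general element of $(Y/Y_0)^*$ makes these $H_i$ non-singular.

Apply Proposition \ref{prop:exact}(b) to the remaining classes. Star points with real $b$ are Zariski dense among the pairs $((Z_i),b)$, and the variables $u_i$ are changes of actual edge lengths. So at some real point the $H_i$ are non-singular and $(\beta_i)_{i\in S}$ varies submersively with $\omega$ and $(t_i)_{i\in S}$ held fixed. This is the required point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) By Theorem \ref{thm:explicit} we may assume $r\ge q+2$. By Theorem \ref{thm:dim}, $\Psi$ is an immersion almost everywhere. Let $h$ be as in Lemma \ref{lem:coincide}. Lemma \ref{lem:conormal}, applied to both mixtures and all $S$, gives an open set of pairs $(\theta,b)$ on which its conclusions hold. Shrinking it, we may assume that any $q$ of the $\beta_i$ are independent, and likewise for the second mixture.

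We compute the kernel of the symmetric form $b\circ\mathrm{II}$ on $W$. Let $v$ be a parameter direction in the kernel. Pairing it with $\partial/\partial w_i$ gives $\beta_i\cdot v_\omega=0$ for all $i$, so $v_\omega=0$. Pairing it with the edge directions of class $i$ then shows that $v$ does not change $t_i$, since $H_i$ is non-singular. Pairing it with the directions in $\omega$ gives the last condition. The kernel is
$$\Bigl\{\sum_ic_ix_i:\ \sum_ic_i\beta_i=0\Bigr\}.$$
The same computation for $\Psi'$ shows that this kernel lies in $\Span(y_1,\dots,y_r)$.

Fix $S$ with $q+1$ elements. The vectors $\beta_i$, $i\in S$, satisfy a relation $\sum_{i\in S}c_i\beta_i=0$ that is unique up to scale and has no zero coefficient. Treat the scale as a further variable. We obtain an identity
\begin{equation}\label{eq:small}
\sum_{i\in S}c_ix_i=\sum_{j\in S'}c_j'y_j
\end{equation}
with analytic coefficients. After shrinking, $S'$ is fixed and no $c'_j$ vanishes. Lemma \ref{lem:count} gives $|S'|(D-1)\le(q+1)D+q$, so $|S'|\le q+1$.

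By Lemma \ref{lem:conormal}, the parameters $(\omega,(c_i,t_i)_{i\in S})$ of the left side vary submersively. Thus \eqref{eq:small} equates a generic mixture of $q+1$ classes with a mixture of at most $q+1$ classes. Theorem \ref{thm:explicit} was proved for weights of either sign, so it applies. It shows that $\omega'=\omega$, and that each $(T_i,t_i)$ with $i\in S$ occurs among the classes of $\Psi'$. This holds almost everywhere, and hence on an open set by analyticity.

Repeating this for each $S$ matches all the classes. The weights agree because the $x_i$ are independent. So $h$ reorders the classes.

(b) Near almost every point, $\Psi$ has constant rank at most $N<P$, so its fibres have positive dimension.

(c) By Theorem \ref{thm:dim}, the mixture on $T_1,\dots,T_{r-1}$ is a submersion onto $L$ at some stochastic parameter point. In the coordinates indexed by $\cA$ this persists for nearby frames. Add a class on $T_r$ with small weight $\varepsilon$. For all nearby parameters, the resulting tensor minus $\varepsilon$ times a distribution on $T$ is again a mixture on $T_1,\dots,T_{r-1}$ with positive weights. Rescaling to total mass $1$ completes the proof.
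\end{proof}

When $P=N$, Theorem \ref{thm:dim} shows that the continuous parameters are locally identifiable almost everywhere. We have not determined whether they are globally identifiable in that case.

\begin{thebibliography}{99}

\bibitem{Ad} B. \AA dlandsvik. Joins and higher secant varieties. \emph{Math. Scand.} 61, 1987.

\bibitem{AH} J. Alexander and A. Hirschowitz. An asymptotic vanishing theorem for generic unions of multiple points. \emph{Invent. Math.} 140, 2000.

\bibitem{AAR} E. S. Allman, C. An\'e, and J. A. Rhodes. Identifiability of a Markovian model of molecular evolution with gamma-distributed rates. \emph{Adv. Appl. Probab.} 40, 2008.

\bibitem{APRS} E. S. Allman, S. Petrovi\'c, J. A. Rhodes, and S. Sullivant. Identifiability of two-tree mixtures for group-based models. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 8, 2011. arXiv:0909.1854.

\bibitem{Banos} H. Ba\~nos et al. Dimensions of group-based phylogenetic mixtures. arXiv:1711.08686.

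\bibitem{BC} A. T. Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.

\bibitem{BC2} A. T. Blomenhofer and A. Casarotti. On defectivity of joins, reducible secants and Fr\"oberg's conjecture. arXiv:2509.10443.

\bibitem{CFK} M. Casanellas, J. Fern\'andez-S\'anchez, and A. M. Kedzierska. The space of phylogenetic mixtures for equivariant models. \emph{Algorithms Mol. Biol.} 7:33, 2012.

\bibitem{CH} J. Chai and E. A. Housworth. On Rogers' proof of identifiability for the GTR+$\Gamma$+I model. \emph{Syst. Biol.} 60, 2011.

\bibitem{CC} L. Chiantini and C. Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354, 2002.

\bibitem{GHOST} S. M. Crotty et al. GHOST: recovering historical signal from heterotachously evolved sequence alignments. \emph{Syst. Biol.} 69, 2020.

\bibitem{Dirac} G. A. Dirac. Some theorems on abstract graphs. \emph{Proc. London Math. Soc.} (3) 2, 1952.

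\bibitem{HS} B. Hollering and S. Sullivant. Identifiability in phylogenetics using algebraic matroids. arXiv:1909.13754.

\bibitem{KS} B. Kagy and S. Sullivant. Identifiability of large phylogenetic mixtures for many phylogenetic model structures. arXiv:2508.05832.

\bibitem{LS} C. Long and S. Sullivant. Identifiability of 3-class Jukes--Cantor mixtures. arXiv:1406.7256.

\bibitem{MM} A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.

\bibitem{MS} F. A. Matsen and M. Steel. Phylogenetic mixtures on a single tree can mimic a tree of another topology. \emph{Syst. Biol.} 56, 2007.

\bibitem{MR} E. Mossel and S. Roch. Phylogenetic mixtures: concentration of measure in the large-tree limit. \emph{Ann. Appl. Probab.} 22, 2012.

\bibitem{Nen} G. Nenashev. A note on Fr\"oberg's conjecture for forms of equal degrees. \emph{C. R. Math.} 355, 2017.

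\bibitem{Oxley} J. Oxley. \emph{Matroid Theory}, second edition. Oxford University Press, 2011.

\bibitem{Rado} R. Rado. A theorem on independence relations. \emph{Quart. J. Math.} 13, 1942.

\bibitem{RS} J. A. Rhodes and S. Sullivant. Identifiability of large phylogenetic mixture models. \emph{Bull. Math. Biol.} 74, 2012.

\bibitem{MAST} T. K. F. Wong et al. MAST: phylogenetic inference with mixtures across sites and trees. \emph{Syst. Biol.} 73, 2024.

\bibitem{YAR} S. Yourdkhani, E. S. Allman, and J. A. Rhodes. Parameter identifiability for a profile mixture model of protein evolution. arXiv:2007.02185.

\end{thebibliography}

\end{document}
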